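## DIFFUSIONS WITH MEASUREMENT ERRORS UNDER HÖRMANDER'S CONDITION: OPTIMAL RATES AND OPTIMAL ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multidimensional diffusion with smooth coefficients and known starting point is observed on the grid $i/n$ of $[0,1]$. The errors are independent and Gaussian, with a known variance $\rho_n$ which is bounded away from $0$ and is $o(n)$. The diffusion matrix may be singular: we assume that the diffusion vector fields satisfy Hörmander's bracket condition with constant ranks. Each parameter has a depth $l$ in the flag of Lie brackets. We prove a locally asymptotically mixed normal expansion of the likelihood, with rates $(\rho_n/n)^{(1-2^{-l})/2}$ and an explicit information matrix. When this matrix is invertible and an identifiability condition holds, we construct asymptotically optimal estimators. For a constant variance, the classical rate is thus the first term of a sequence $n^{-1/4},n^{-3/8},n^{-7/16},\dots$ of optimal rates, all of which occur.

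**Mathematics Subject Classification.** 60J60, 60H07, 62F12, 62M05, 62M20.

### 1. INTRODUCTION AND RESULTS

**1)** Gloter and Jacod [5] showed that a parameter in the diffusion coefficient of a scalar process can be estimated at the rate $n^{-1/4}$ from $n$ observations with errors of constant variance. For Gaussian martingales their estimators attain the bound of [4], and they conjectured that the general model is locally asymptotically mixed normal (LAMN). Sharp lower bounds, at the same rate, have since been obtained for nonparametric, multivariate and nonsynchronous models with Gaussian signals [2, 13, 16].

Here we study diffusions which may have fewer sources of noise than coordinates, the directions of these sources turning with the state. Factor models with state-dependent loadings and randomly driven nonholonomic systems are of this type. Degenerate diffusions observed without error are studied in [3, 6, 8], in models where the noise reaches the remaining coordinates through the drift. In our setting it reaches them through the Lie brackets of the diffusion vector fields. These brackets turn out to determine the optimal rates and the optimal variances.

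**2)** Let $\Theta\subset\mathbb R^{d'}$ be compact and convex. We consider the Stratonovich equation in $\mathbb R^d$

$$dX_t=V_0(\theta,X_t)\,dt+\sum_{a=1}^rV_a(\theta,X_t)\circ dW^a_t,\qquad X_0=x_0,\quad t\in[0,1],\tag{1.1}$$

with $x_0$ known. A star denotes the adjoint. We write $V=(V_1,\dots,V_r)$, $c=VV^*$, and $b$ for the Itô drift. Let $\mathcal D_l(\theta,x)$ be the span at $x$ of the brackets of length at most $l$ of $V_1,\dots,V_r$.

**Hypothesis (HS):** For $\theta$ in a convex neighbourhood of $\Theta$, the $V_j$ are $C^\infty$ in $(\theta,x)$ and (1.1) does not explode. The dimension of each $\mathcal D_l$ is independent of $(\theta,x)$, with $\dim\mathcal D_1=r$, and $\mathcal D_m=\mathbb R^d$ for some $m$, taken minimal.

The *depth* $l_i$ of the coordinate $\theta_i$ is the smallest $l\ge1$ such that, for all $(\theta,x)$ and with $\partial_i=\partial/\partial\theta_i$,

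$$\partial_iV_1,\dots,\partial_iV_r\in\mathcal D_l,\qquad \partial_iV_0\in\mathcal D_{l+1}.$$

Thus $l_i\le m$. Let $W'$ be a $d$-dimensional Brownian motion independent of $W$. We observe

$$Y_i=X_{i/n}+\sqrt{\rho_n}\,U_i,\qquad U_i=\sqrt n\,(W'_{(i+1)/n}-W'_{i/n}),\qquad i=0,\dots,n,$$

and $P^n_\theta$ is the law of these variables. The variance $\rho_n$ is known, and

$$\inf_n\rho_n>0,\qquad \varepsilon:=\sqrt{\rho_n/n}\to0.\tag{1.2}$$

The rates and the associated time scales are

$$u_l=\varepsilon^{1-2^{-l}},\qquad\tau_l=\varepsilon^{2^{1-l}},\qquad R_n=\operatorname{diag}(u_{l_1},\dots,u_{l_{d'}}).$$

We shall often use $\tau_{l+1}=\tau_l^{1/2}$, $u_l=u_{l-1}\tau_l^{1/2}$ and $u_{l-1}\tau_l=u_1^2=\varepsilon$.

**3)** We now define the information. Put $K_1=(V^*V)^{1/2}$ and $E_1=VK_1^{-1}$. For $l\ge2$, let the columns of $E_l(\theta,x)$ be a smooth orthonormal basis of the $l$-th *layer* $\mathcal D_l\cap\mathcal D_{l-1}^\perp$; one exists because the base space is convex. Then $E=(E_1,\dots,E_m)$ is orthogonal. Taking brackets column by column, set

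$$A_j=E^*[V_j,E],\qquad B_{l,a}=E_{l+1}^*[V_a,E_l],\qquad\gamma_{ab}=E_2^*[V_a,V_b].$$

For $a\ge1$, the block $(l,l')$ of $A_a$ vanishes when $l>l'+1$, and its block $(l+1,l)$ is $B_{l,a}$.

Formulas involving numbers $k_a$ are written at a given point, after a constant rotation of $(V_1,\dots,V_r)$ which makes $K_1=\operatorname{diag}(k_a)$ there. Division by $k_a+k_b$ amounts to inverting $S\mapsto K_1S+SK_1$, so these formulas define smooth functions. Note that column $b$ of $B_{1,a}$ is $\gamma_{ab}/k_b$. Define symmetric positive definite matrices $K_2,\dots,K_m$ by

$$K_2^2=\sum_{a,b=1}^r\frac{k_a^2+k_ak_b+k_b^2}{4k_ak_b(k_a+k_b)}\,\gamma_{ab}\gamma_{ab}^*,\qquad K_{l+1}^2=\frac12\sum_{a=1}^rB_{l,a}K_lB_{l,a}^*\quad(l\ge2).\tag{1.3}$$

The right sides are positive definite by (HS).

If $l=l_i\ge2$, put $\eta^i_l=E_l^*\partial_iV$. If $l_i=1$, let $\eta_1^i$ be the symmetric solution of $K_1\eta+\eta K_1=E_1^*(\partial_ic)E_1$. If $l=l_i+1\le m$, put $\omega^i_l=E_l^*\partial_iV_0$. All other $\eta^i_l$ and $\omega_l^i$ are zero. Finally,

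$$\iota_{ij}=\sum_{l=1}^m\Big(\tfrac12\operatorname{tr}(\eta_l^{i*}K_l^{-1}\eta_l^j)+\omega_l^{i*}K_l^{-2}\omega_l^j\Big),\qquad I(\theta)=\int_0^1\iota(\theta,X_t)\,dt.\tag{1.4}$$

**Theorem 1.1.** *Assume (HS) and (1.2), and let $\theta$ be interior to $\Theta$. There are functions $\mathcal T_n,\mathcal I_n$ of the observations such that, whenever $h_n\to h$,*

$$\log\frac{dP^n_{\theta+R_nh_n}}{dP^n_\theta}=h^*\mathcal T_n-\tfrac12h^*\mathcal I_nh+o_{P^n_\theta}(1).$$

*Under $\theta$, $\mathcal I_n\to I(\theta)$ in probability, and $\mathcal T_n$ converges stably in law to $I(\theta)^{1/2}\mathcal N$, with $\mathcal N$ standard Gaussian and independent of $(W,W')$.*

For estimation we need a further assumption. Let $\Pi_t$ be the orthogonal projection on the kernel of $c(\theta,X_t)$.

**Hypothesis (HI):** Under $\theta$, almost surely, $I(\theta)$ is invertible and

$$\inf_{\vartheta\in\Theta\setminus\{\theta\}}\ \frac{1}{|\vartheta-\theta|}\sup_{t\le1}\Big(|c(\vartheta,X_t)-c(\theta,X_t)|+|\Pi_t(b(\vartheta,X_t)-b(\theta,X_t))|\Big)>0.$$

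**Theorem 1.2.** *Assume (HS) and (1.2). There are estimators $\hat\theta_n$ such that, at every interior point $\theta$ where (HI) holds,*

$$R_n^{-1}(\hat\theta_n-\theta)=\mathcal I_n^{-1}\mathcal T_n+o_{P_\theta^n}(1).$$

*In particular the left side converges stably in law to $I(\theta)^{-1/2}\mathcal N$.*

**Remarks.** 1) When $I(\theta)$ is a.s. invertible, Theorem 1.1 is the LAMN property. The estimators of Theorem 1.2 are then optimal, in rate and in variance, in the sense of Jeganathan's convolution and minimax theorems [10, 11].

2) If $d=d'=1$, then $\iota=\dot c^2/(8c^{3/2})$, the value conjectured in [5]. Our subject is the case $m\ge2$, for which we know of no earlier result on rates or variances.

3) A drift which leaves $\mathcal D_1$ can be estimated on the fixed interval $[0,1]$. A drift in the layer $l+1$ has the rate $u_l$.

4) Consider a vehicle with position $(x_1,x_2)$ and heading $x_3$. With $\phi=x_3+\theta_2$, take

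$$V_1=\theta_1(\cos\phi,\sin\phi,0),\qquad V_2=(0,0,1),\qquad V_0=\theta_3(-\sin\phi,\cos\phi,0),$$

where $\theta_1>0$ and $\theta_2$ ranges over an interval shorter than $\pi$. For $\rho_n=1$, the slip angle $\theta_2$ has the rate $n^{-3/8}$, while $\theta_1$ and the lateral drift $\theta_3$ have the rate $n^{-1/4}$. Here

$$I=\operatorname{diag}\Big(\frac1{2\theta_1},\frac{\theta_1^2}{2K_2},\frac1{K_2^2}\Big),\qquad K_2^2=\frac{\theta_1(\theta_1^2+\theta_1+1)}{2(\theta_1+1)}.$$

5) Every depth occurs. For $d\ge3$ take $V_0=0$, $V_1=\partial_{x_1}+\sum_{j=3}^dx_{j-1}\partial_{x_j}$ and $V_2=\partial_{x_2}+\theta\partial_{x_d}$. Then $\mathcal D_l$ is spanned by $V_1,V_2,\partial_{x_3},\dots,\partial_{x_{l+1}}$. Both hypotheses hold, and $\theta$ has depth $d-1$.

6) Several tools are borrowed. Approximate filters for small observation noise are studied by Picard [15]. Averaging by correctors is as in [14], and the one-step improvement with rounding is Le Cam's. The representation of the score through a Skorokhod integral comes from Gobet [7]. The usefulness of anticipating constructions in sub-Riemannian geometry is familiar from coupling theory [1].

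Section 2 describes a filter and the statistic built from it. Section 3 contains preliminary estimates, which are applied to the filter in Section 4 and to the statistic in Section 5. Section 6 bounds the information from above. The two computations give the same matrix, and the theorems are deduced from this in Section 7.

### 2. CONSTRUCTION OF ESTIMATORS

By adding independent Brownian bridges to the data, we obtain the process

$$\mathcal Y_t=\int_0^tX_{[ns]/n}\,ds+\varepsilon W'_t,\qquad t\le1+1/n.$$

Likelihood ratios are unchanged. The randomization will be removed in Section 7.

Here is the idea. A signal with volatility $a$, seen in white noise of size $\varepsilon$, can be tracked with error $\sqrt{a\varepsilon}$ and memory $\varepsilon/a$. In the first layer this gives $u_1$ and $\tau_1$. No Brownian motion acts on the layer $l+1$. However, an error $y_l$ in the layer $l$ makes us evaluate the $V_a$ at the wrong point, which produces an unexplained displacement $-\sum_aB_{l,a}y_l\,dW^a$ there. The layer $l+1$ thus behaves like a signal with volatility $u_l$, and $u_{l+1}=\sqrt{\varepsilon u_l}$. Later observations reveal part of this displacement, and the matrices $\Gamma_l$ below recover that part.

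Fix a trial value $\vartheta$. Put $B^\sharp_{l,a}=B_{l,a}$ for $l\ge2$. Let $B^\sharp_{1,a}$ be $B_{1,a}$ with its column $b$ multiplied by $k_a/(k_a+k_b)$. The subscript $l$ denotes the $l$-th block of a vector, and a block is viewed as a vector of $\mathbb R^d$ when convenient. With all coefficients evaluated at $(\vartheta,\widehat X_t)$, the filter is

$$\begin{aligned}
d\nu&=\varepsilon^{-1}E^*(d\mathcal Y-\widehat X\,dt),\qquad dJ_l=u_{l-1}K_l\,d\nu_l,\\
d\widehat X&=E_1\,dJ_1+\sum_{l\ge2}E_l\big(dJ_l+\Gamma_{l-1}\,dJ_{l-1}+f_l\,dt+d\hat\ell_l\big),\\
d\Gamma_l&=-\tau_l^{-1}\Gamma_lK_l\,dt-\sum_aB^\sharp_{l,a}\,d\nu_1^a\qquad(l<m),\\
d\Xi^i&=-\tau_l^{-1}K_l\Xi^i\,dt+\tau_l^{-1/2}\eta^i_l\,d\nu_1\qquad(l=l_i).
\end{aligned}\tag{2.1}$$

Here $\widehat X_0=x_0$, and the other processes start from $0$.

The terms $f_l$ and $\hat\ell_l$ correct biases. Put $y=E^*(X-\widehat X)$. A *linear expression* is a process $\ell=Py+P'\Gamma_1$, where the linear maps $P,P'$ are polynomials in the $\Gamma_l$ with coefficients smooth in $(\vartheta,\widehat X)$. Its observable counterpart is

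$$d\hat\ell=\varepsilon P\,d\nu+P'\Gamma_1\,dt.$$

The smooth functions $f_l$ and the linear expressions $\ell_l$, $\ell^i$ are specified in Lemma 4.2 and in (4.9). They are computed from the $V_j$ by finitely many algebraic operations and differentiations. With $l=l_i$, our statistics are

$$T_n^i(\vartheta)=\int_0^1\Big(\Xi^i\cdot d\nu_l+K_{l+1}^{-1}\omega^i_{l+1}\cdot d\nu_{l+1}-u_l^{-1}d\hat\ell^{\,i}\Big),\qquad I_n(\vartheta)=\int_0^1\iota(\vartheta,\widehat X_t)\,dt.\tag{2.2}$$

Terms involving the layer $m+1$ are always omitted. If (2.1) explodes before time 1, both statistics are set to $0$.

The estimator is obtained by applying the map $\vartheta\mapsto\vartheta+R_nI_n(\vartheta)^{-1}T_n(\vartheta)$ a fixed number of times, while an artificial noise level is lowered to $\varepsilon$. The details are in Section 7.

### 3. PRELIMINARY ESTIMATES

#### 3.1. Notation

In Sections 3 to 5 the true value is $\theta=\vartheta+R_nh$, with $|h|\le\varepsilon^{-\alpha}$ for a small $\alpha>0$. We write $\eta^h_l=\sum_ih_i\eta^i_l$, with columns $\eta^h_{l,a}$, and similarly $\omega^h_l$. Put $\mathbf W=(W,W')$. Fix $L$ and let $\sigma_L=1\wedge\inf\{t:|X_t|\ge L\}$.

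An event has *overwhelming probability* if, for each $q$, its complement has probability at most $C_{q,L}\varepsilon^q$, uniformly in $\theta$ and $\vartheta$. Given a stopping time $\sigma\le\sigma_L$, we write

- $F=O(a)$ if $\sup_{t\le\sigma}|F_t|\le a\varepsilon^{-C\alpha}$ with overwhelming probability;
- $F=o(a)$ if $F=O(a\varepsilon^{c'})$.

The exponents $C,c'>0$ depend only on $m$. We make finitely many such statements, and $\alpha$ is chosen so small that each $o(1)$ is at most $\varepsilon^{2\alpha}$.

Let $\Delta$ be a power of $\varepsilon$. If $F=O(a)$ is adapted, the exponential martingale inequality gives $\int_t^{t'}F\,d\mathbf W=O(a\Delta^{1/2})$, uniformly over $t'-t\le\Delta$.

**Lemma 3.1.** *Let $x_0=0$ and $dx=\tau_l^{-1}(-\Lambda x+F)\,dt+\tau_l^{-1/2}G\,d\mathbf W$, where the adapted process $\Lambda$ is symmetric with spectrum in a fixed compact subset of $(0,\infty)$. If $F$ and $G$ are $O(a)$, so is $x$.*

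*Proof.* By switching $F$ and $G$ off at a stopping time, we may suppose that $|F|,|G|\le a'$ with $a'=a\varepsilon^{-C\alpha}$. Itô's formula gives $\mathbb E|x_t|^{2q}\le C_qa'^{2q}$. The Burkholder–Davis–Gundy inequality extends this to the supremum over an interval of length $\tau_l$. Sum over these intervals and apply Markov's inequality with $q$ large. □

#### 3.2. Averaging

For $1\le l\le m+1$, a process which is $O(1)$ is called

- *$l$-regular* if its drift is $O(\tau_l^{-1})$ and its diffusion coefficient is $O(\tau_l^{-1/2})$;
- *$l$-null* if its integral over subintervals of $[0,\sigma]$ of length at most $\tau_l$ is uniformly $o(\tau_l)$;
- *$l$-flat* if it is the sum of an $l$-null process and a smooth function of $(\theta,X_t)$, possibly depending affinely on $h$.

An $o(1)$ process is $l$-null. An $l$-null process is $l'$-null for $l'\ge l$, and its primitive is $o(1)$.

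**Lemma 3.2.** *Let $H$ be $l$-regular. (a) If $F$ is $l$-null, so is $HF$. (b) If $l\le m$ and the drift of $H$ is $\tau_l^{-1}G$, then $G$ is $(l+1)$-null.*

*Proof.* (a) Suppose that the integrals of $F$ are $O(\tau_l\varepsilon^{c'})$. Cut the interval into pieces of length at most $\tau_l\varepsilon^{c'/2}$, on which $H$ oscillates by $O(\varepsilon^{c'/4})$. This gives $\int HF=O(\tau_l\varepsilon^{c'/4})$.

(b) On an interval of length at most $\tau_{l+1}$, we have $\int G=O(\tau_l+\tau_l^{1/2}\tau_{l+1}^{1/2})=o(\tau_{l+1})$. □

#### 3.3. A triangular linear system

The normalized errors of the filter will be compared with the following system, which does not involve $\vartheta$. Its coefficients are evaluated at $(\theta,X_t)$. Put $dZ=E^*dW'$ and $dN_1=K_1dW$. Put also $dW^{(1)}=\varepsilon^{-1/2}\chi_1dt+dZ_1$, and $W^{(l)}=W$ for $l\ge2$. Starting from zero, define successively

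$$\begin{aligned}
d\chi_l&=-\tau_l^{-1}K_l\chi_l\,dt+\tau_l^{-1/2}(dN_l-K_l\,dZ_l),\\
dg_l&=-\tau_l^{-1}g_lK_l\,dt-\tau_l^{-1/2}\sum_aB^\sharp_{l,a}\,dW^{(l),a},\\
d\xi^i_l&=-\tau_l^{-1}K_l\xi^i_l\,dt+\tau_l^{-1/2}\eta^i_l\,dW^{(l)},\\
dN_{l+1}&=-\tfrac12\sum_a\big(B_{l,a}\chi_l\,dW^a+(B_{l,a}-B^\sharp_{l,a})\chi_l\,dZ^a_1\big)-\tfrac12g_l(dN_l+K_l\,dZ_l),\\
dM^i_l&=\tfrac12K_l^{-1}\chi_l\cdot\eta^i_l\,dW+\tfrac12K_l^{-1}\xi_l^i\cdot(dN_l+K_l\,dZ_l).
\end{aligned}\tag{3.1}$$

Write $\mathbf x_l=(\chi_l,g_l,(\xi^i_l)_i)$. Polynomials in $\mathbf x_l$ are understood to have coefficients smooth in $(\theta,X_t)$.

**Lemma 3.3.** *Take $\sigma=\sigma_L$.*

*(a) The process $\mathbf x_l$ is $l$-regular, and it is bounded by $\varepsilon^{-\alpha/2}$ with overwhelming probability.*

*(b) A polynomial in $\mathbf x_l$ is $(l+1)$-flat. The product of an odd polynomial in $\mathbf x_l$ with an $l$-flat process is $(l+1)$-null.*

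*(c) For $l\le m+1$, up to an $l$-null process, the bracket density of $(W,Z,N_2,\dots,N_l,M_1,\dots,M_{l-1})$ is block diagonal. The block of $N_j$ is $K_j^2$, and that of $M_j$ is $\big(\frac12\operatorname{tr}(\eta_j^{i*}K_j^{-1}\eta_j^{i'})\big)_{i,i'}$.*

*Proof.* Lemma 3.1 and induction show that $\mathbf x_l$ is $l$-regular. The system does not depend on $\alpha$, so applying this with a smaller $\alpha$ gives the bound in (a).

Statement (c) is obvious for $l=1$. Assume it for $l$. By Lemma 3.2(a), a polynomial $Q(\mathbf x_l)$ has drift $\tau_l^{-1}(\mathcal LQ+l\text{-null})$, where $\mathcal L$ is the Ornstein–Uhlenbeck generator with frozen coefficients and with the brackets given by (c). Its drift matrix is stable. Hence, on polynomials of bounded degree, $\mathcal L$ has a smooth right inverse on those which are centered for its invariant Gaussian law. By Lemma 3.2(b), each polynomial equals its Gaussian mean up to an $(l+1)$-null process. Together with Lemma 3.2(a), this gives (b).

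Drop the index $l$ and denote Gaussian means by a bar. The Lyapunov equations give $\overline{\chi\chi^*}=K$, and show that $\chi$ is uncorrelated with $(g,\xi)$. For $l\ge2$ the latter holds because the driving noises are orthogonal. For $l=1$, the matrix $S=\overline{\xi\chi^*}$ solves $KS+SK=\eta\,\overline{\chi\chi^*}-\eta K=0$, and $g$ is treated in the same way. The remaining equations give

$$\overline{gK^2g^*}=\tfrac12\sum_aB_a^\sharp KB_a^{\sharp*},\qquad\overline{gK\xi^i}=-\tfrac12\sum_aB^\sharp_a\eta^i_a,\qquad\overline{\xi^i\cdot\xi^{i'}}=\tfrac12\operatorname{tr}(\eta^{i*}K^{-1}\eta^{i'}).$$

Now $N_{l+1}$ and $M_l$ are integrals of linear forms in $\mathbf x_l$ against the martingales listed in (c). Their bracket densities with those martingales are therefore $(l+1)$-null, by (b). The mean bracket density of $M_l$ is as announced. That of $N_{l+1}$ is

$$\tfrac14\sum_a\big(B_aKB_a^*+B_a^\sharp KB_a^{\sharp*}+(B_a-B_a^\sharp)K(B_a-B_a^\sharp)^*\big).$$

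This is $K_{l+1}^2$ for $l\ge2$. For $l=1$ it equals $\sum_{a,b}\gamma_{ab}\gamma_{ab}^*\frac{k_a^2+k_ak_b+k_b^2}{2k_b(k_a+k_b)^2}$, which is $K_2^2$ after symmetrization.

The mean cross bracket density of $N_{l+1}$ and $M^i_l$ is $-\frac14\sum_a(B_a-B_a^\sharp)\eta_a^i$. It vanishes for $l\ge2$. For $l=1$ it is $-\frac14\sum_{a,b}\gamma_{ab}\eta^i_{ba}/(k_a+k_b)=0$, since $\gamma$ is antisymmetric and $\eta_1^i$ is symmetric. So (c) holds for $l+1$. □

Define the vector local martingale $\mathbf M$ by

$$\mathbf M^i=M^i_{l_i}+\int_0^\cdot K^{-2}_{l_i+1}\omega^i_{l_i+1}\cdot dN_{l_i+1}.$$

By Lemma 3.3, up to $\sigma_L$,

$$\langle\mathbf M\rangle_t=\int_0^t\iota(\theta,X_s)\,ds+o(1),\qquad\langle\mathbf M,\mathbf W\rangle=o(1).\tag{3.2}$$

We use the following form of [9, Theorem IX.7.3]. Consider local martingales of the filtration of $\mathbf W$ whose brackets converge in probability to a continuous process, and whose brackets with $\mathbf W$ tend to zero. Then they converge stably to a conditionally centered Gaussian martingale with the limiting bracket. Since $L$ is arbitrary and $X$ is continuous in $\theta$ in probability, it follows that

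$$\mathbf M_1\to I(\theta)^{1/2}\mathcal N\quad\text{stably, along any sequence of true values tending to }\theta.\tag{3.3}$$

### 4. ESTIMATES FOR THE FILTER

#### 4.1. A change of coordinates

The first layer of $\widehat X$ moves with a drift of order $\varepsilon^{-1/2}$. We need coordinates for the other layers which are almost insensitive to this motion.

Consider functions of $(x,\hat x,\Gamma_1)$, with parameter $\vartheta$. Put $y=E(\hat x)^*(x-\hat x)$, $w=K_1(\hat x)^{-1}y_1$ and $v=(y,\Gamma_1)$. Let $y_>$ be $y$ with its first block replaced by zero. The symbol $[j]$ denotes a smooth function vanishing to order $j$ at $v=0$. The fields $V_a$ act on $x$, and $(\Gamma_1K_1)_a$ is the $a$-th column of $\Gamma_1K_1$. Set

$$\mathcal V_a=\big(V_a+E_2(\Gamma_1K_1)_a\big)\cdot\nabla_{\hat x}-B^\sharp_{1,a}\cdot\nabla_{\Gamma_1},\qquad\mathcal F=\sum_ay_1^a\mathcal V_a-(\Gamma_1K_1)\cdot\nabla_{\Gamma_1},$$

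with coefficients evaluated at $\hat x$.

**Lemma 4.1.** *There are polynomials $\Phi_2,\dots,\Phi_m$ in $v$, with coefficients smooth in $(\vartheta,\hat x)$, such that $\Phi_l=y_l+[2]$, $\mathcal F\Phi_l=[4]$, and*

$$\begin{aligned}
V_a\Phi_l&=-(A_ay_>)_l-\tfrac12\mathbf 1_{l=2}\big(B_{1,a}y_1+(\Gamma_1K_1)_a\big)+[2],\\
\mathcal V_a\Phi_l&=-\tfrac12\mathbf 1_{l=2}\big((B_{1,a}-B^\sharp_{1,a})y_1+(\Gamma_1K_1)_a\big)+[2].
\end{aligned}\tag{4.1}$$

*For a vector $e$ whose first block is zero,*

$$(Ee)\cdot\nabla_{\hat x}\Phi_l=-e_l+\sum_aw^a(A_ae)_l+(\text{a linear form in }y_>)+[2].\tag{4.2}$$

*For a vector field $U$ with values in $\mathcal D_{l-1}$, we have at $v=0$*

$$\tfrac12(V_aU+UV_a)\Phi_l=-\tfrac12\mathbf 1_{l\ge3}B_{l-1,a}E_{l-1}^*U.\tag{4.3}$$

*Proof.* Let $\mathsf e_j$ be the $j$-th column of $E$ acting on $x$, and $\hat{\mathsf e}_j$ the same field acting on $\hat x$. Add a quadratic form to $y$ so as to obtain a function $z$ with $(\mathsf e_j\mathsf e_{j'}+\mathsf e_{j'}\mathsf e_j)z=0$ on the diagonal $x=\hat x$. There we have $\mathsf e_j\mathsf e_{j'}z=\frac12E^*[\mathsf e_j,\mathsf e_{j'}]$ and $(\mathsf e_j+\hat{\mathsf e}_j)\mathsf e_{j'}z=0$. With $1_j$ the $j$-th unit vector, Taylor's formula gives

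$$\mathsf e_jz=1_j-\tfrac12E^*[\mathsf e_j,E]y+[2],\qquad\hat{\mathsf e}_jz=-1_j-\tfrac12E^*[\mathsf e_j,E]y+[2].$$

For $l\ge2$, the derivative of $z_l$ along $V_a$, in either variable, is thus $-\frac12(A_ay)_l+[2]$. Put

$$\Phi_l^\circ=z_l-\tfrac12\sum_aw^a(A_ay_>)_l-\tfrac12\mathbf 1_{l=2}\Gamma_1y_1.$$

At $v=0$ we have $V_aw=1_a=-\mathcal V_aw$ and $V_ay_>=\mathcal V_ay_>=0$. This yields (4.1) and (4.2) for $\Phi^\circ$. In (4.3) the term $z_l$ contributes nothing, because $U$ and $V_a$ have no component in the layer $l$, and the second term contributes $-\frac12(A_a(E^*U)_>)_l$.

By (4.1),

$$\mathcal F\Phi^\circ_l=-\tfrac12\mathbf 1_{l=2}\sum_{a,b}\frac{\gamma_{ab}\,y_1^ay_1^b}{k_a+k_b}+[3]=[3].$$

The cubic part belongs to the space $\mathcal Q$ of cubic forms vanishing on $\{y_1=0,\Gamma_1=0\}$, since $\mathcal F$ vanishes on this set. For $Q\in\mathcal Q$ we have $\mathcal FQ=\mathcal F_0Q+[4]$, where $\mathcal F_0$ is the linear field

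$$\dot y_1=-K_1y_1,\qquad\dot y_>=0,\qquad\dot\Gamma_1=-\Gamma_1K_1-\sum_ay_1^aB^\sharp_{1,a}.$$

Elements of $\mathcal Q$ decay exponentially along its flow, so $\mathcal F_0$ is invertible on $\mathcal Q$. Adding a suitable $Q$ to $\Phi_l^\circ$ removes the cubic part and preserves (4.1)–(4.3). □

#### 4.2. The first layer

Let $\sigma$ be the minimum of $\sigma_L$ and of the first time at which one of $|y_l|/u_l$, $|\Gamma_l|/\tau_l^{1/2}$, $|\Xi^i|$ reaches $\varepsilon^{-\alpha}$. Then $v=O(u_1)$, so $[2]=O(\varepsilon)$. Replacing $(\vartheta,\widehat X)$ by $(\theta,X)$ in a smooth function costs $O(u_1)$. We have

$$d\nu=\varepsilon^{-1}y\,dt+\beta\,dt+d\widetilde Z,\qquad\beta_t=\varepsilon^{-1}E^*(X_{[nt]/n}-X_t),\tag{4.4}$$

where $\widetilde Z$ is a Brownian motion with $d\widetilde Z=dZ+O(u_1)\,dW'$.

By (1.2), $1/n\le C\varepsilon^2$. Hence $\beta=O(1)$ and, by the stochastic Fubini theorem, the integral of $X_t-X_{[nt]/n}$ over an interval of length at most $\varepsilon$ is $O(\varepsilon^{5/2})$. Since $E(\vartheta,\widehat X)$ is 1-regular, $\beta$ is 1-null. For a linear expression, (4.4) also gives

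$$d\hat\ell=(\ell+O(\varepsilon))\,dt+O(\varepsilon)\,dW'.\tag{4.5}$$

The drift of $\widehat X$ is $\varepsilon^{-1}Vy_1+O(1)$, and its martingale part is $V\,d\widetilde Z_1+O(u_1)\,dW'$. Itô's formula for $w=K_1^{-1}E_1^*(X-\widehat X)$ therefore gives

$$dw=dW-d\nu_1+K_1^{-1}\big(\ell'_1+u_1\hat\eta^h+o(u_1)\big)dW+O(u_1)\,dW'+\big(Q(y_1/u_1)+o(1)\big)dt.\tag{4.6}$$

Here $Q$ is an even polynomial, $\hat\eta^h=\sum_{i:\,l_i=1}h_iE_1^*\partial_iV$, and $\ell'_1$ is the linear expression with columns $E_1^*(\nabla V_a)Ey$.

Compare the equations for $K_1w/u_1$, and then for $\Gamma_1/u_1$ and $\Xi^i$, with (3.1). Lemma 3.1 yields

$$y_1/u_1=\chi_1+o(1),\qquad\Gamma_1/u_1=g_1+o(1),\qquad\Xi^i=\xi_1^i+o(1)\quad(l_i=1).$$

In particular the last drift in (4.6) is 2-flat, and $w/u_1$ is 2-null.

For $l\ge2$ put $\widetilde\Gamma_l=\Gamma_l-\sum_aB_{l,a}w^a$ and, if $l=l_i$, $\widetilde\Xi^i=\Xi^i+\tau_l^{-1/2}\eta^i_lw$. By (4.6),

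$$\begin{aligned}
d\widetilde\Gamma_l&=-\tau_l^{-1}\Gamma_lK_l\,dt-\sum_aB_{l,a}\,dW^a+O(u_1)\,d\mathbf W+(2\text{-flat})\,dt,\\
d\widetilde\Xi^i&=-\tau_l^{-1}K_l\Xi^i\,dt+\tau_l^{-1/2}\big(\eta_l^i\,dW+O(u_1)\,d\mathbf W+(2\text{-flat})\,dt\big).
\end{aligned}\tag{4.7}$$

Indeed, differentiating the coefficients of $w$ only adds to the drift a polynomial in $\chi_1$ and an $o(1)$ term. Since $w=o(\tau_l^{1/2})$, Lemma 3.1 shows that $\Gamma_l$ and $\widetilde\Gamma_l$ both equal $\tau_l^{1/2}(g_l+o(1))$, and that $\Xi^i$ and $\widetilde\Xi^i$ both equal $\xi^i_l+o(1)$.

#### 4.3. The other layers

Let $\mathcal A_\vartheta=V_0+\frac12\sum_aV_a^2$ be the generator of (1.1), acting on $x$.

**Lemma 4.2.** *Let $f_l$ be the value at $v=0$ of $\mathcal A_\vartheta\Phi_l+\frac12\sum_a\nabla^2_{\hat x,\Gamma_1}\Phi_l(\mathcal V_a,\mathcal V_a)$. There are linear expressions $\ell_l^\circ$, independent of the choice of $\ell_2,\dots,\ell_m$, such that*

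$$\begin{aligned}
d\Phi_l={}&-dJ_l-\mathbf 1_{l\ge3}\Gamma_{l-1}\,dJ_{l-1}+(\ell^\circ_l-\ell_l)\,dt\\
&+\sum_a\big(V_a\Phi_l+u_l\eta^h_{l,a}+o(u_l)\big)dW^a+\sum_a\mathcal V_a\Phi_l\,d\widetilde Z_1^a+O(\varepsilon)\,dW'\\
&+u_{l-1}\Big(\omega_l^h-\tfrac12\mathbf 1_{l\ge3}\sum_aB_{l-1,a}\eta^h_{l-1,a}+(l\text{-null})\Big)dt.
\end{aligned}\tag{4.8}$$

*Proof.* We list the terms in Itô's formula. The bracket of $X$ with $(\widehat X,\Gamma_1)$ is zero, and any drift which is $O(\varepsilon)$ goes into the null term.

1) The variable $X$ contributes $\sum_aV_a(\theta)\Phi_l\,dW^a+\mathcal A_\theta\Phi_l\,dt$. Expand to first order in $\theta-\vartheta$ and evaluate the first order term at $v=0$; the error is $O(\varepsilon)$. This gives the stated coefficient of $dW^a$. In $(\mathcal A_\theta-\mathcal A_\vartheta)\Phi_l$, the coordinates with $l_i\ge l$ contribute $o(u_{l-1})$. By (4.3), those with $l_i\le l-2$ contribute nothing, and those with $l_i=l-1$ give the two explicit terms in the last line of (4.8).

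2) The terms $\mathcal V_a\,d\nu_1^a$ and the damping of $\Gamma_1$ contribute

$$\varepsilon^{-1}\mathcal F\Phi_l\,dt+\sum_a\mathcal V_a\Phi_l\,(\beta_1^a\,dt+d\widetilde Z^a_1).$$

The first drift is $O(\varepsilon)$. The second is $O(\varepsilon)$ for $l\ge3$, and is $u_1$ times a 1-null process for $l=2$.

3) The second order terms in $(\hat x,\Gamma_1)$ give $\frac12\sum_a\nabla^2\Phi_l(\mathcal V_a,\mathcal V_a)+O(\varepsilon)$, since $d\nu_j$ has a coefficient $O(u_1)$ for $j\ge2$. Together with $\mathcal A_\vartheta\Phi_l$, this is $f_l$ plus a linear expression plus $O(\varepsilon)$.

4) To the rest of $d\widehat X$ we apply (4.2). The leading term gives $-dJ_l-\mathbf 1_{l\ge3}\Gamma_{l-1}dJ_{l-1}-f_l\,dt-d\hat\ell_l$. The other terms of (4.2) are $O(u_1)$. They multiply coefficients which are all $O(u_1)$, with two exceptions. The drifts $f_j$ produce a linear expression plus $O(\varepsilon)$. The drift $\tau_2^{-1}K_2y_2=O(\varepsilon^{1/4})$ of $J_2$ produces

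$$\tau_2^{-1}\sum_aw^a(A_aK_2y_2)_l+O(\varepsilon).$$

The displayed sum is zero for $l\ge4$, and is $o(u_1)$ for $l=2$. Thus (4.8) holds for $l\ne3$. In particular $\Phi_2/u_2=y_2/u_2+o(1)$ is 2-regular. For $l=3$ the sum is then $u_2$ times a 2-null process, by Lemma 3.2(a). □

We can now complete the definition of the filter. Let the matrix $\ell'_2$ have as columns the linear parts of $V_a\Phi_2$. Put $\ell_2=\ell_2^\circ$ and, for $l\ge2$,

$$\begin{gathered}
\ell'_{l+1,a}=-(A_ay_>)_{l+1}+\tfrac12B_{l,a}y_l-\tfrac12\Gamma_l\ell'_{l,a},\qquad\ell_{l+1}=\ell^\circ_{l+1}+\tfrac12\sum_aB_{l,a}\ell'_{l,a},\\
\ell^i=\tfrac12\operatorname{tr}\big(\eta_{l_i}^{i*}K_{l_i}^{-1}\ell'_{l_i}\big).
\end{gathered}\tag{4.9}$$

Set also $\zeta_2=\Phi_2$ and $\zeta_{l+1}=\Phi_{l+1}-\frac12\widetilde\Gamma_l\zeta_l$.

**Lemma 4.3.** *For $2\le l\le m$:*

*(a) $d\zeta_l=-dJ_l+u_{l-1}\big(dN_l+o(1)\,d\mathbf W+(\omega^h_l+l\text{-null})\,dt\big)$;*

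*(b) the coefficient of $dW$ in $d\zeta_l$ is $\ell'_l+u_l\eta^h_l+o(u_l)$;*

*(c) $(y_l-\zeta_l)/\varepsilon$ is $l$-flat, so that $d\nu_l=(\varepsilon^{-1}\zeta_l+l\text{-flat})\,dt+d\widetilde Z_l$;*

*(d) $\zeta_l/u_l=\chi_l+o(1)$.*

*Moreover $\sigma=\sigma_L$ with overwhelming probability.*

*Proof.* Statement (d) follows from (a), (c) and Lemma 3.1. For every $l$, the process $(y_l-\Phi_l)/\varepsilon$ is a quadratic form in $(\chi_1,g_1)$ plus $o(1)$, hence is 2-flat. The case $l=2$ then follows from (4.8) and (4.1).

Assume the statements for $l$. Since $\widetilde\Gamma_l\zeta_l/\varepsilon=g_l\chi_l+o(1)$, we get (c) for $l+1$. We compute $d\zeta_{l+1}$ from (4.7), (4.8) and (a), using

$$dJ_l=\tau_l^{-1}K_l\zeta_l\,dt+u_{l-1}\big((l\text{-flat})\,dt+K_l\,d\widetilde Z_l\big).$$

The drifts carrying the factor $\tau_l^{-1}$ add up to

$$\tau_l^{-1}\big(-\Gamma_l+\tfrac12\widetilde\Gamma_l+\tfrac12\Gamma_l\big)K_l\zeta_l=-\tfrac12\tau_l^{-1}\sum_aw^aB_{l,a}K_l\zeta_l.$$

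Here $w/\tau_l$ is 2-null, because $u_1\le\tau_l$. This term and the other drifts in $-\Gamma_ldJ_l-\frac12\widetilde\Gamma_ld\zeta_l-\frac12d\widetilde\Gamma_l\,\zeta_l$ are therefore of the form

$$u_l\big((l\text{-flat})\times(\text{linear form in }\mathbf x_l)+o(1)\big).$$

By Lemma 3.3(b), they are $u_l$ times an $(l+1)$-null process. Next, by (b) and $u_1u_{l-1}\le\varepsilon$,

$$-\tfrac12d\langle\widetilde\Gamma_l,\zeta_l\rangle=\Big(\tfrac12\sum_aB_{l,a}(\ell'_{l,a}+u_l\eta^h_{l,a})+o(u_l)\Big)dt.$$

This cancels $\ell^\circ_{l+1}-\ell_{l+1}$ and the drift containing $\eta^h_l$ in (4.8).

Apart from the martingale part of $-dJ_{l+1}$, what remains is

$$-\tfrac12u_l\Big(\sum_aB_{l,a}\chi_l\,dW^a+g_l(dN_l+K_l\,dZ_l)\Big)+o(u_l)\,d\mathbf W.$$

This proves (a) for $l+1$. Statement (b) follows from (4.9), because $y_l-\zeta_l$, $u_1\zeta_l$, $u_l\widetilde\Gamma_l$ and $(\widetilde\Gamma_l-\Gamma_l)\ell'_l$ are all $O(\varepsilon)$.

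Each quantity in the definition of $\sigma$ has now been identified, up to $o(1)$, with a component of some $\mathbf x_l$. By Lemma 3.3(a), with overwhelming probability none of them reaches $\varepsilon^{-\alpha}$ on $[0,\sigma]$. □

### 5. ASYMPTOTIC BEHAVIOUR OF $T_n$

**Proposition 5.1.** *There is $\alpha>0$, depending only on $m$, with the following property. If the true value is $\theta=\vartheta+R_nh$ with $|h|\le\varepsilon^{-\alpha}$, then for each $L$, with overwhelming probability, either $\sup_t|X_t|\ge L$ or*

$$|T_n(\vartheta)-\mathbf M_1-I(\theta)h|\le\varepsilon^{2\alpha}\qquad\text{and}\qquad|I_n(\vartheta)-I(\theta)|\le\varepsilon^{2\alpha}.$$

*Proof.* The second estimate is clear. We fix $i$ and omit it where possible.

1) Let $l=l_i+1$ and $G=K_l^{-2}\omega^i_l$. The second term of (2.2) is $u_{l-1}^{-1}\int G\cdot dJ_l$. Since $d\nu_l$ has drift $O(\varepsilon^{-1/4})$, we may evaluate $G$ at $(\theta,X)$ at a cost $o(1)$. By Lemma 4.3(a), the term equals

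$$\int G\cdot dN_l+\int G\cdot\omega^h_l\,dt-u_{l-1}^{-1}\int G\cdot d\zeta_l+o(1).$$

The third integral is $o(1)$ by integration by parts, because $\zeta_l=o(u_{l-1})$ and the bracket density of $W$ and $N_l$ is $l$-null.

2) Let now $l=l_i$. It remains to find a process $H=o(1)$ such that

$$dH=-2\,\Xi\cdot d\nu_l+2\,dM^i_l+\big(\operatorname{tr}(\eta_l^{i*}K_l^{-1}\eta^h_l)+2u_l^{-1}\ell^i+(l+1)\text{-null}\big)dt+o(1)\,d\mathbf W.\tag{5.1}$$

Indeed, by (4.5) and $\varepsilon=o(u_l)$, the last term of (2.2) then removes $\ell^i$.

3) For $l\ge2$ take $H=u_{l-1}^{-1}\widetilde\Xi\cdot K_l(\theta,X)^{-1}\zeta_l$. We compute modulo $(l+1)$-null drifts and $o(1)\,d\mathbf W$, using (4.7) and Lemmas 3.3(b) and 4.3.

- The differential of $\widetilde\Xi$ gives $-\varepsilon^{-1}\Xi\cdot\zeta_l\,dt+K_l^{-1}\chi_l\cdot\eta_l\,dW$. The first of these terms equals $-\Xi\cdot d\nu_l+\xi_l\cdot dZ_l$.
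- The differential of $\zeta_l$ gives $-\widetilde\Xi\cdot d\nu_l+K_l^{-1}\xi_l\cdot dN_l$. Replacing $\widetilde\Xi$ by $\Xi$ changes the drift by $\tau_l^{-1}\eta_lw\cdot\chi_l+o(1)$, which is null.
- Their bracket gives $\big(2u_l^{-1}\ell^i+\operatorname{tr}(\eta_l^{i*}K_l^{-1}\eta^h_l)\big)dt$, by Lemma 4.3(b).
- The terms involving $dK_l^{-1}$ are $o(1)$, or are products of an $l$-flat process with a linear form in $\mathbf x_l$.

This proves (5.1).

4) For $l=1$ take $H=\Xi\cdot w+(2u_1)^{-1}w\cdot\eta w$, with $\eta=\eta_1^i(\vartheta,\widehat X)$ symmetric. We use (4.4) and (4.6). The two terms in $w\cdot\eta\,d\nu_1$ cancel. The terms involving $\beta$ are null. Those involving $Q$ or $d\eta$ are odd polynomials in $\mathbf x_1$, up to $o(1)$. With the same convention as above,

$$dH=-2\,\Xi\cdot d\nu_1+2\,dM_1^i+u_1^{-1}\operatorname{tr}\big(\eta\,(d\langle\nu_1,w\rangle+\tfrac12d\langle w\rangle)\big).$$

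Write the martingale part of $dw$ as $(\mathrm{Id}+F)\,dW-(\mathrm{Id}+F')\,d\widetilde Z_1+O(u_1)\,d\widetilde Z_>$, with $F,F'=O(u_1)$. The last trace is then $(\operatorname{tr}(\eta F)+O(\varepsilon))\,dt$, and $F$ is given by (4.6). Finally $K_1^{-1}\hat\eta^h$ and $K_1^{-1}\eta_1^h$ have the same symmetric part, since $\hat\eta^hK_1+K_1\hat\eta^{h*}=\eta^h_1K_1+K_1\eta_1^h$. This proves (5.1). □

### 6. AN UPPER BOUND FOR THE INFORMATION

We shall imitate a change of the parameter by a shift of $\mathbf W$ which has the same effect on $\mathcal Y$. The shift is anticipating. A displacement in the layer $l$ which is correlated with the coming increments of $W$ produces a drift in the layer $l+1$, and we use this to steer the layers one after the other.

#### 6.1. Localization and statement

Fix $A>0$ and a smooth function $\psi_*$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put

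$$\psi=\psi_*\Big(\frac1A\sum_{j\ge0}2^{j/2}\sum_{0\le i<2^j}|X_{(i+1)2^{-j}}-X_{i2^{-j}}|^4\Big).$$

Then $\psi\to1$ a.s. as $A\to\infty$. By chaining, there is $L=L(A)$ such that $\psi\ne0$ implies $\sup_t|X_t|<L$.

In this section $h$ is bounded, and a dot denotes the derivative with respect to $\theta$ in the direction $R_nh$.

**Proposition 6.1.** *There are variables $S=S(\theta,h,n)$ such that, for every smooth cylindrical functional $f$ which is bounded together with its derivatives,*

$$\big(\mathbb E[\psi^2f(\mathcal Y)]\big)^{\displaystyle\cdot}=\mathbb E[\psi Sf(\mathcal Y)],\tag{6.1}$$

*and $\mathbb ES^2-\mathbb E[\psi^2h^*I(\theta)h]\to0$, uniformly in $\theta\in\Theta$ and bounded $h$.*

Both assertions only involve paths which stay in the ball of radius $L$. We therefore let $X$ solve (1.1) with coefficients cut off outside a larger ball. The functions $E,K_l,A_j,\dots$ of the original model are composed with a smooth compactly supported map equal to the identity on the ball of radius $L$. They keep their algebraic relations and become bounded with all their derivatives.

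#### 6.2. Local Skorokhod integrals

Let $D$ and $\delta$ be the Malliavin derivative and the Skorokhod integral for $\mathbf W$, and $D_U=\langle D\,\cdot\,,U\rangle$. The symbol $\|\cdot\|$ stands for an arbitrary Sobolev norm of integrability order at least 2. In this section $O$ and $o$ have their usual meaning, for all these norms. We use the following facts [12, Chapter 1]:

$$\begin{gathered}
\delta(Fk)=F\delta(k)-D_kF,\qquad D_s\delta(k)=k_s+\delta(D_sk),\\
\mathbb E\,\delta(k)\delta(k')=\mathbb E\langle k,k'\rangle+\mathbb E\iint\operatorname{tr}(D_sk_t\,D_tk'_s)\,ds\,dt.
\end{gathered}\tag{6.2}$$

We also use Meyer's inequality $\|\delta(k)\|^2\le C\int\|k_s\|'^2ds$, where $\|\cdot\|'$ has one more derivative.

All kernels below decay like $e^{-4c'|x|}$ for some $c'\in(0,\frac12)$. For $l\le m+1$ put

$$\varphi_l(x)=1+\sum_{j=l}^m\tau_j^{-1/2}e^{-c'|x|/\tau_j}.$$

Then $\int_{-1}^1\varphi_l^2\le C$ and $\varphi_{l+1}\le C\tau_l^{-1/4}$. Fix $q\in\{1,2\}$. A process $F$, depending on $n$, belongs to $\mathcal C_l^q$ if

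$$\|D_{s_1}\cdots D_{s_j}F_t\|\le C\prod_{i\le j}\varphi_l(t-s_i),\qquad0\le j\le q.$$

These classes are algebras. Smooth functions of $X_t$ are in $\mathcal C_{m+1}^2$. So is $\psi$: a given time lies in one dyadic interval of each generation $j$, and such an interval contributes $O(2^{-j/2})$ to derivatives of order at most two. Also $\dot\psi=O(u_1)$.

A *kernel of level $l$* is a finite sum $\kappa_s(x)$ of terms $\kappa(X_s,x)F_s$, where $F\in\mathcal C^q_{l+1}$ and all derivatives of $\kappa$ in its first argument, including $\kappa$ itself, are $O(e^{-4c'|x|})$. We set

$$\mathcal K[\kappa]_t=\tau_l^{-1/2}\int_0^1\kappa_{s'}\Big(\frac{t-s'}{\tau_l}\Big)\,\delta\mathbf W_{s'},\qquad\varrho_{s,t}=\mathcal K[D_s\kappa]_t.$$

**Lemma 6.2.** *Let $\kappa,\kappa'$ be kernels of level $l$.*

*(a) $\mathcal K[\kappa]\in\mathcal C_l^q$, and $D_s\mathcal K[\kappa]_t=\tau_l^{-1/2}\kappa_s((t-s)/\tau_l)+\varrho_{s,t}$ with $\|\varrho_{s,t}\|\le C\varphi_{l+1}(t-s)$.*

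*(b) For $H\in\mathcal C^1_{l+1}$, the factor $H_t$ can be moved inside $\mathcal K[\kappa]_t$ at a cost $O(\tau_l^{1/4})$. Up to the same error, $\mathbb E\,H_t\mathcal K[\kappa]_t=0$ and*

$$\mathbb E\,H_t\mathcal K[\kappa]_t\mathcal K[\kappa']_t=\mathbb E\,H_t\,\tau_l^{-1}\int_0^1(\kappa_s\cdot\kappa'_s)\Big(\frac{t-s}{\tau_l}\Big)ds.$$

*(c) For $H\in\mathcal C^1_{m+1}$, both $\int_0^tH_s\mathcal K[\kappa]_s\,ds$ and $\int_0^tH_s\varrho_{s,s}\,ds$ are $O(\tau_l^{1/4})$.*

*Proof.* (a) Apply (6.2) and Meyer's inequality, together with $\varphi_{l+1}(s'-s)\le\varphi_{l+1}(t-s)e^{c'|t-s'|/\tau_l}$.

(b) The integrands have $L^1$ norm $O(\tau_l^{1/2})$, and each derivative costs at most $C\tau_l^{-1/4}$. So the correction in the first formula of (6.2) is $O(\tau_l^{1/4})$, and the trace in the third is $O(\tau_l^{1/2})$.

(c) Both $\mathcal K[\kappa]_s$ and $\tau_l^{1/4}\varrho_{s,s}$ have the form $\delta(k^s)$ with $\|k^s_{s'}\|\le C\tau_l^{-1/2}e^{-c'|s-s'|/\tau_l}$. Then

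$$\int_0^tH_s\delta(k^s)\,ds=\delta\Big(\int_0^tH_sk^s\,ds\Big)+\int_0^tD_{k^s}H_s\,ds=O(\tau_l^{1/2}).\qquad□$$

#### 6.3. Proof of Proposition 6.1

**1)** *The linearized equation.* Let $\Psi$ solve $d\Psi=\Psi A_0\,dt+\sum_a\Psi A_a\circ dW^a$ with $\Psi_0=E(x_0)$. Both $\Psi$ and $\Psi^{-1}$ are in $\mathcal C^2_{m+1}$. On $\{\psi\neq0\}$, $E(X_t)\Psi_t^{-1}$ is the Jacobian of the flow. On this event, for a direction $U'$ acting on $W$, variation of constants gives

$$\varepsilon^{-1}(\dot X_t-D_{U'}X_t)=E(X_t)\Psi_t^{-1}\mathcal S_t,$$

where $\varepsilon\mathcal S_t=\int_0^t\Psi E^*(\dot V\circ dW+\dot V_0\,ds-VU'\,ds)$.

The block $l$ of $E^*\dot V$ is $O(u_l)$, and that of $E^*\dot V_0$ is $O(u_{l-1})$. Passing to Itô's form and using the block structure of the $A_a$, we obtain, with $B_{0,a}=0$,

$$\mathcal S_t=\int_0^t\Psi\Big(\sum_l\tau_l^{-1/2}\eta'_l\,dW+\sum_l\tau_l^{-1}\big(\omega'_l+\tfrac12\sum_aB_{l-1,a}\eta'_{l-1,a}\big)ds-\varepsilon^{-1}K_1U'\,ds\Big).\tag{6.3}$$

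Here $\eta'_l$ and $\omega'_l$ are smooth functions of $X_s$, with

$$\eta'_1=\hat\eta^h+o(1),\qquad\eta'_l=\eta_l^h+o(1)\ \ (l\ge2),\qquad\omega'_l=\omega^h_l+o(1).$$

In steps 2 and 3 we allow, more generally, any $\omega_l'\in\mathcal C^q_{m+1}$.

**2)** *The kernels.* Suppose that a process $p_{l+1}\in\mathcal C^q_{l+1}$, with values in the block $l+1$, is given. We define a kernel $\kappa_l$ of level $l$ which is smooth for $x\neq0$. At $x=0$ its $W$-part jumps by $\eta'_l$ and its $W'$-part is continuous. The columns $\mu_{l,a}$ of the $W$-part of $\kappa_l(0+)$ will satisfy

$$\sum_aB_{l,a}\mu_{l,a}=\tfrac12\sum_aB_{l,a}\eta'_{l,a}+p_{l+1}.\tag{6.4}$$

For $l\ge2$ the $W'$-part is zero, and the $W$-part has the columns

$$\kappa_{l,a}(x)=\tfrac12e^{-K_l|x|}\big(\operatorname{sgn}(x)\,\eta'_{l,a}+K_lB_{l,a}^*K_{l+1}^{-2}p_{l+1}\big).$$

Let $\partial\kappa_l$ be the derivative in $x$ for $x\ne0$, and let $|\cdot|$ be the Hilbert–Schmidt norm. Then (1.3) gives (6.4) and

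$$\int_{\mathbb R}\big(|\kappa_l|^2+|K_l^{-1}\partial\kappa_l|^2\big)dx=\tfrac12\operatorname{tr}(\eta_l'^*K_l^{-1}\eta'_l)+|K_{l+1}^{-1}p_{l+1}|^2.\tag{6.5}$$

For $l=1$ we use Fourier transforms, $\widehat{\mathsf M}(\lambda)=\int e^{-i\lambda x}\mathsf M(x)\,dx$. Write $K=K_1$ and $\eta'=\eta_1'$, and put

$$G=(K^2+\lambda^2)^{-1},\qquad\mathsf L=(K,\ i\lambda\,\mathrm{Id}),\qquad\mathsf P=\mathsf L^*G\mathsf L,\qquad\mathsf Q=\mathsf L^*G\,(\eta',\ 0).$$

The matrix $\mathsf P$ is an orthogonal projection. Let $\Upsilon_{ab}=\gamma_{ab}\cdot K_2^{-2}p_2$, and let $\mathsf N$ be the Hermitian matrix $\operatorname{diag}(\Upsilon/(i\lambda),0)$. Define the $2r\times2r$ matrix

$$\widehat{\mathsf M}=\mathsf Q-(\mathrm{Id}-\mathsf P)\mathsf Q^*-\tfrac12(\mathrm{Id}-\mathsf P)\mathsf N(\mathrm{Id}+\mathsf P).$$

The first block column of $\mathrm{Id}-\mathsf P$ consists of $\lambda^2G$ and $i\lambda GK$, so there is no pole at $0$. Thus $\widehat{\mathsf M}$ is rational, vanishes at infinity, and has poles only at the $\pm ik_a$. By contour integration, $\mathsf M$ is a real kernel with the required decay and smoothness.

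We let $\mathsf M$ act on $(dW,E_1^*dW')$, and take for $\kappa_1$ its last $r$ rows. The identity $\mathsf L\widehat{\mathsf M}=(\eta',0)$ says that $\kappa_1$ has the required jump, and that the first $r$ rows of $\mathsf M$ are $-K^{-1}\partial\kappa_1$.

The lower left block of $\widehat{\mathsf M}$ is

$$-i\lambda\,(G\eta'+GK\eta'^*GK)-\tfrac12GK\Upsilon(\mathrm{Id}+K^2G).$$

The first term is odd, so it contributes $\frac12\eta'$ to $\kappa_1(0+)$. With $G_a=(k_a^2+\lambda^2)^{-1}$, the second contributes

$$\frac1{4\pi}\sum_{a,b}\gamma_{ab}\Upsilon_{ab}\int G_b(1+k_a^2G_a)\,d\lambda$$

to the left side of (6.4). Symmetrize in $(a,b)$ and use

$$\frac1{4\pi}\int(\lambda^2+k_a^2+k_b^2)G_aG_b\,d\lambda=\frac{k_a^2+k_ak_b+k_b^2}{4k_ak_b(k_a+k_b)}.\tag{6.6}$$

By (1.3) the contribution is $p_2$, which proves (6.4).

With $C'=\eta'K+K\eta'^*$ we have

$$\widehat{\mathsf M}+\widehat{\mathsf M}^*=\mathsf L^*GC'G\mathsf L-(\mathsf N-\mathsf P\mathsf N\mathsf P).$$

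The two terms are orthogonal. Their squared norms are $\sum C_{ab}'^2G_aG_b$ and $\sum\Upsilon_{ab}^2\lambda^{-2}(1-k_a^2k_b^2G_aG_b)$. By Plancherel's formula and (6.6),

$$\int\big(|\mathsf M(x)|^2+\operatorname{tr}\mathsf M(x)\mathsf M(-x)\big)dx=\frac1{4\pi}\int|\widehat{\mathsf M}+\widehat{\mathsf M}^*|^2d\lambda=\sum_{a,b}\frac{C_{ab}'^2}{4k_ak_b(k_a+k_b)}+|K_2^{-1}p_2|^2.\tag{6.7}$$

For the data of step 1, the last sum is $\frac12\operatorname{tr}(\eta^h_1K_1^{-1}\eta_1^h)+o(1)$.

**3)** *Descent through the layers.* Start from $p_{m+1}=0$. For $l=m,\dots,1$, define $\kappa_l$ as above, and then

$$\begin{gathered}
z_l(t)=\mathcal K[\kappa_l]_t-e^{-t/\tau_l}\mathcal K[\kappa_l]_0,\qquad z'_l(t)=\mathcal K[\partial\kappa_l]_t+e^{-t/\tau_l}\mathcal K[\kappa_l]_0,\\
p_l=\omega'_l-z'_l-\tau_l\sum_{j\ge l}\tau_j^{-1/2}\sum_a(A_a\mu_{j,a})_l.
\end{gathered}\tag{6.8}$$

These processes belong to $\mathcal C^q_l$, and the last term of $p_l$ is $O(\tau_l^{1/2})$. Put $U'=K_1^{-1}p_1$ and $z=\sum_lz_l$. By Fubini's theorem,

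$$z_l(t)=\tau_l^{-1/2}\int_0^t\eta'_l\,dW+\tau_l^{-1}\int_0^tz'_l\,ds.\tag{6.9}$$

We compute $\Psi_tz_l(t)$. For the first term of (6.9) we use Itô's formula. For the second, we write $\Psi_tz_l'(s)=\Psi_sz_l'(s)+(\Psi_t-\Psi_s)z_l'(s)$ and move $z'_l(s)$ inside the stochastic integral by (6.2). The resulting correction involves

$$\tau_l^{-1}\int_0^sD_sz'_l(s')\,ds'=\tau_l^{-1/2}\kappa_{l,s}(0-)+\varrho_{s,s}-e^{-s/\tau_l}D_s\mathcal K[\kappa_l]_0,$$

where we have used that $\eta'_l$ is adapted. The Itô bracket adds $\tau_l^{-1/2}\eta'_l$, which turns $\kappa_l(0-)$ into $\kappa_l(0+)$. The terms containing $e^{-s/\tau_l}$ integrate to $O(\tau_l^{1/2})$. By Lemma 6.2(c), the terms containing $\varrho_{s,s}$ or the drift of $\Psi$ are $o(1)$. Hence

$$\Psi_tz_t=\sum_l\int_0^t\Psi\Big(\tau_l^{-1/2}\eta'_l\,dW+\tau_l^{-1}z'_l\,ds+\tau_l^{-1/2}\sum_aA_a\mu_{l,a}\,ds\Big)+\mathcal R_t+o(1),$$

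with $\mathcal R_t=\sum_a\int_0^t\Psi A_az\,\delta W^a$. Since $\tau_{l-1}^{-1/2}=\tau_l^{-1}$, formulas (6.4) and (6.8) show, block by block, that the integral is exactly (6.3). Thus, uniformly in $t$,

$$\mathcal S_t=\Psi_tz_t-\mathcal R_t+o(1).\tag{6.10}$$

**4)** *Removal of $\mathcal R$.* Apply step 3 to the data of step 1, with $q=2$. Meyer's inequality and $\int\varphi_1^2\le C$ give $\mathcal R\in\mathcal C^1_{m+1}$ and $\|\mathcal R_t-\mathcal R_s\|\le C|t-s|^{1/2}$. Put $\Delta=\tau_m^{1/2}$ and $\overline{\mathcal R}_t=\Delta^{-1}\int_{(t-\Delta)^+}^t\mathcal R_s\,ds$. Then $\overline{\mathcal R}=\mathcal R+o(1)$, and $F=\Delta\,\Psi^{-1}d\overline{\mathcal R}/dt$ belongs to $\mathcal C^1_{m+1}$.

Apply step 3 a second time, with $q=1$, $\eta'=0$ and $\omega'_l=(\tau_l/\tau_m)F_l$. By (6.3) and (6.10), we obtain a process $\overline U=O(1)$ with

$$\Delta^{-1}\overline{\mathcal R}_t-\varepsilon^{-1}\int_0^t\Psi K_1\overline U\,ds=O(1).$$

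Replace $U'$ by $U'-\Delta\overline U$. With $z$ and $p_l$ still those of the first application, we now have

$$\mathcal S_t=\Psi_tz_t+o(1),\qquad U'=-K_1^{-1}z'_1+o(1).$$

**5)** *The variable $S$.* For $t<1+1/n$, let $U''_t$ be the value of $E\Psi^{-1}\mathcal S$ at the time $[nt]/n$. The direction $U=(U',U'')$ satisfies $\dot{\mathcal Y}=D_U\mathcal Y$ on $\{\psi\ne0\}$. By duality, (6.1) holds with

$$S=\delta(\psi U)-D_U\psi+2\dot\psi.$$

The last two terms are $o(1)$; for $D_U\psi$, use Lemma 6.2(c) with $H_t=D_t\psi$. By (6.9) and $n\varepsilon\to\infty$, we may replace $U''_t$ by $E(X_t)z_t\mathbf 1_{t\le1}$. Using Lemma 6.2(b), and dropping the boundary terms of level 1, we get

$$S=\delta(U^1+U^>)+o(1),\qquad U^>=\Big(0,\ \psi\sum_{l\ge2}E_lz_l\Big).$$

Here $U^1=\mathcal K[\psi\,\mathsf E\mathsf M\mathsf E^*]$, with $\mathsf E=\operatorname{diag}(\mathrm{Id},E_1)$.

**6)** *The variance.* We use the third formula of (6.2). The coefficients of all the kernels depend on $W$ only. So does $U^>$, which has no $W$-component; hence its trace with itself vanishes. Its trace with $U^1$ pairs a derivative which is $O(\varphi_2)$ with the kernel of $U^1$, and is $O(\varepsilon^{1/4})$. Also $\langle U^1,U^>\rangle=o(1)$, because the layers are orthogonal.

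In the trace of $U^1$ with itself, decompose $D_sU^1_t$ as in Lemma 6.2(a). The mixed terms are again $O(\varepsilon^{1/4})$. One more application of (6.2), with the bounds on second derivatives, gives

$$|\mathbb E\operatorname{tr}(\varrho_{s,t}\varrho_{t,s})|\le C\varphi_2(t-s)^2\big(e^{-c'|t-s|/\varepsilon}+\varepsilon^{1/2}\big),$$

whose double integral tends to $0$. In the remaining term we may replace $\mathsf M_s$ by $\mathsf M_t$. Indeed, (6.8) and Meyer's inequality show that $\|p_2(t)-p_2(s)\|\to0$ when $|t-s|=o(\tau_2)$. Therefore (6.7) gives

$$\mathbb ES^2=\mathbb E\,\psi^2\!\int_0^1\Big(\tfrac12\operatorname{tr}(\eta^h_1K_1^{-1}\eta^h_1)+|K_2^{-1}p_2|^2+\sum_{l\ge2}|z_l|^2\Big)dt+o(1).$$

For $l\ge2$, Lemma 6.2(b), (6.8) and (6.5) give

$$\mathbb E\,\psi^2\!\int_0^1\big(|z_l|^2+|K_l^{-1}p_l|^2\big)dt=\mathbb E\,\psi^2\!\int_0^1\Big(\tfrac12\operatorname{tr}(\eta_l^{h*}K_l^{-1}\eta^h_l)+|K_l^{-1}\omega^h_l|^2+|K_{l+1}^{-1}p_{l+1}|^2\Big)dt+o(1).$$

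Substituting these identities for $l=2,\dots,m$ in turn leaves $\mathbb E[\psi^2h^*I(\theta)h]+o(1)$. □

### 7. PROOF OF THEOREMS 1.1 AND 1.2

**1)** *Identification of the score.* Let $h_n\to h$. For $\lambda\in[0,1]$, the index $\lambda$ refers to the true value $\theta+\lambda R_nh_n$. Let $T$ and $\widehat I$ be the statistics $h_n^*T_n(\theta)$ and $h_n^*I_n(\theta)h_n$, truncated at $\pm1/\varepsilon$. Put

$$\Lambda_\lambda=(T-\lambda\widehat I)(\mathcal Y_\lambda),\qquad\mu_\lambda(f)=\mathbb E[\psi_\lambda^2f(\mathcal Y_\lambda)],\qquad\mathfrak a=\mathbb E[\psi_0^2\,h^*I(\theta)h].$$

By Proposition 5.1, (3.2) and the exponential martingale inequality, $\psi_\lambda\Lambda_\lambda$ and $\psi_\lambda\widehat I(\mathcal Y_\lambda)$ are bounded in every $L^q$. Then (3.3) gives, boundedly in $\lambda$,

$$\mathbb E[\psi_\lambda^2\Lambda_\lambda]\to0,\qquad\mathbb E[\psi_\lambda^2\Lambda_\lambda^2]\to\mathfrak a,\qquad\mu_\lambda(\widehat I)\to\mathfrak a.$$

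The integrated form of (6.1) extends to bounded measurable $f$ by a monotone class argument. By Fubini's theorem, if $f_\lambda$ and $\partial_\lambda f_\lambda$ are bounded,

$$\mu_1(f_1)-\mu_0(f_0)=\int_0^1\big(\mathbb E[\psi_\lambda S_\lambda f_\lambda(\mathcal Y_\lambda)]+\mu_\lambda(\partial_\lambda f_\lambda)\big)d\lambda.\tag{7.1}$$

The choice $f_\lambda=T-\lambda\widehat I$ yields $\int_0^1\mathbb E[S_\lambda\psi_\lambda\Lambda_\lambda]\,d\lambda\to\mathfrak a$. Proposition 6.1 gives $\int_0^1\mathbb ES_\lambda^2\,d\lambda\to\mathfrak a$. Hence

$$\int_0^1\mathbb E(S_\lambda-\psi_\lambda\Lambda_\lambda)^2\,d\lambda\to\mathfrak a-2\mathfrak a+\mathfrak a=0.\tag{7.2}$$

**2)** *The likelihood.* Let $|f|\le1$ vanish outside $\{|T|+|\widehat I|\le A'\}$, and take $f_\lambda=f\exp(-\lambda T+\lambda^2\widehat I/2)$ in (7.1). By (7.2),

$$\mu_1\big(fe^{-T+\widehat I/2}\big)-\mu_0(f)\to0,\qquad\text{uniformly in }f.$$

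The total variation distance between $\mu_\lambda$ and the law of $\mathcal Y_\lambda$ is at most $\mathbb E(1-\psi_0^2)+o(1)$. Letting $A\to\infty$ with $A'$ fixed, we conclude that

$$e^{-T+\widehat I/2}\,\frac{dP^n_{\theta+R_nh_n}}{dP^n_\theta}-1$$

tends to $0$ in $L^1$ under $\theta$, on the set $\{|T|+|\widehat I|\le A'\}$. Since $(T,\widehat I)$ is tight, the expansion of Theorem 1.1 holds with $T_n(\theta)$ and $I_n(\theta)$. Their limits are given by Proposition 5.1 and (3.3).

The coefficients of a quadratic polynomial are linear combinations of finitely many of its values. So, up to $o_P(1)$, these two statistics equal linear combinations $\mathcal T_n,\mathcal I_n$ of log-likelihood ratios, which depend only on the $Y_i$. This proves Theorem 1.1. □

**3)** *A crude estimator.* Call a process *estimable* if it can be estimated, uniformly on $[0,1]$, with error $O_P(\varepsilon^{c'})$ for an absolute constant $c'>0$. Averaging the data over windows of length $\varepsilon$ shows that $X$ is estimable.

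Riemann sums and difference quotients, on successively coarser grids whose meshes are small powers of $\varepsilon$, then show that $\langle X\rangle_t$ and $c(\theta,X_t)$ are estimable. So is $\Pi_t$, which is a spectral projection of a matrix of constant rank. In the same way, $\int_0^t\Pi_s\,dX_s=\int_0^t\Pi_sb(\theta,X_s)\,ds$ and its Hölder continuous derivative are estimable.

Substitute these estimates for $X_t$, $c(\theta,X_t)$, $\Pi_t$ and $\Pi_tb(\theta,X_t)$ in the supremum appearing in (HI), and minimize over $\vartheta\in\Theta$. The criterion changes by $O_P(\varepsilon^{c_0})$ uniformly in $\vartheta$, for an absolute constant $c_0>0$. By (HI), the minimizer satisfies $\theta^{(0)}-\theta=O_P(\varepsilon^{c_0})$.

**4)** *Iteration.* Choose $0<a_1<\dots<a_J=1$ with $a_1\le c_0$ and $a_j\ge(1-\alpha/2)a_{j+1}$, and put $\varepsilon_j=\varepsilon^{a_j}$. Adding independent noise to $\mathcal Y$ produces a model which satisfies (1.2) with the level $\varepsilon_j$. Let $R^{(j)},T^{(j)},I^{(j)},\mathbf M^{(j)}$ be the corresponding objects.

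At step $j$, round $\theta^{(j-1)}$ to a nearest point $\vartheta$ of $\Theta\cap R^{(j)}\mathbb Z^{d'}$ and set

$$\theta^{(j)}=\vartheta+R^{(j)}I^{(j)}(\vartheta)^{-1}T^{(j)}(\vartheta),$$

with $\theta^{(j)}=\vartheta$ if the matrix is singular. Write $\theta=\vartheta+R^{(j)}h$, and suppose that $h=O_P(\varepsilon_j^{-\alpha/2})$. This holds for $j=1$.

The number of lattice points with $|h|\le\varepsilon_j^{-\alpha}$ is polynomial in $1/\varepsilon_j$. So, with probability tending to one, the estimates of Proposition 5.1 hold at all of them simultaneously. Since $\mathbf M^{(j)}$ does not depend on $\vartheta$, we obtain

$$(R^{(j)})^{-1}(\theta^{(j)}-\theta)=I(\theta)^{-1}\mathbf M^{(j)}_1+O_P(\varepsilon_j^{\alpha}).$$

The right side is tight. At the next step we therefore have $h=O_P(\varepsilon_j/\varepsilon_{j+1})=O_P(\varepsilon_{j+1}^{-\alpha/2})$, and the induction continues. For $j=J$ we get

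$$R_n^{-1}(\theta^{(J)}-\theta)=\mathcal I_n^{-1}\mathcal T_n+o_P(1).$$

Finally, let $\hat\theta_n$ be the coordinatewise conditional median of $\theta^{(J)}$ given $Y_0,\dots,Y_n$. It is a statistic, since the law of the added randomness does not involve $\theta$. Because $\mathcal I_n^{-1}\mathcal T_n$ is a function of the observations, $\hat\theta_n$ has the same expansion. This proves Theorem 1.2. □

### REFERENCES

[1] S. Banerjee, M. Gordina and P. Mariano, Coupling in the Heisenberg group and its applications to gradient estimates. *Ann. Probab.* **46** (2018) 3275-3312.

[2] M. Bibinger, N. Hautsch, P. Malec and M. Reiß, Estimating the quadratic covariation matrix from noisy observations: local method of moments and efficiency. *Ann. Statist.* **42** (2014) 1312-1346.

[3] M. Fukasawa and T. Ogihara, Malliavin calculus techniques for local asymptotic mixed normality and their application to degenerate diffusions. arXiv:2005.14599.

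[4] A. Gloter and J. Jacod, Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM: PS* **5** (2001) 225-242.

[5] A. Gloter and J. Jacod, Diffusions with measurement errors. II. Optimal estimators. *ESAIM: PS* **5** (2001) 243-260.

[6] A. Gloter and N. Yoshida, Adaptive and non-adaptive estimation for degenerate diffusion processes. arXiv:2002.10164.

[7] E. Gobet, Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. *Bernoulli* **7** (2001) 899-912.

[8] Y. Iguchi, A. Beskos and M. Graham, Parameter inference for degenerate diffusion processes. arXiv:2307.16485.

[9] J. Jacod and A. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd edition. Springer-Verlag, Berlin (2003).

[10] P. Jeganathan, On the asymptotic theory of estimation when the limit of the log-likelihood ratios is mixed normal. *Sankhyā Ser. A* **44** (1982) 173-212.

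[11] P. Jeganathan, Some asymptotic properties of risk functions when the limit of the experiment is mixed normal. *Sankhyā Ser. A* **45** (1983) 66-87.

[12] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd edition. Springer-Verlag, Berlin (2006).

[13] T. Ogihara, Parametric inference for nonsynchronously observed diffusion processes in the presence of market microstructure noise. *Bernoulli* **24** (2018) 3318-3383.

[14] G. Papanicolaou, D. Stroock and S.R.S. Varadhan, Martingale approach to some limit theorems, in *Papers from the Duke Turbulence Conference*. Duke Univ., Durham (1977).

[15] J. Picard, Efficiency of the extended Kalman filter for nonlinear systems with small noise. *SIAM J. Appl. Math.* **51** (1991) 843-885.

[16] M. Reiß, Asymptotic equivalence for inference on the volatility from noisy observations. *Ann. Statist.* **39** (2011) 772-802.
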